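# Perfect Slice Samplers without Exact Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

The perfect slice sampler of Mira, Møller and Roberts needs exact draws from the slices of the target density. We show that these draws can be replaced by steps of arbitrary reversible Markov kernels on the slices, given a lower bound $\gamma$ on their spectral gaps. For a density with a known upper bound, relative to a probability measure that can be sampled, the output is still exact. If the density has no plateaus, the expected cost is $O(\gamma^{-1}(1+\log R)^2)$, where $R$ is the cost of rejection sampling. In a black-box model this order is optimal in the worst case for $\gamma\ge R^{-1/2}$, and without a bound on the gaps no exact method improves on rejection. The main tool is a branching form of regeneration, which needs neither monotonicity nor uniform ergodicity. Under corresponding gap assumptions it also covers product slice samplers, and unbounded targets that can be sampled on a set whose mass has a known lower bound.

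*Keywords:* Auxiliary variables; Branching Markov chain; Hybrid slice sampler; Perfect simulation; Product slice sampler; Regeneration; Spectral gap.

## 1 Introduction

This paper brings perfect simulation to slice samplers in which a slice is explored by a Markov chain and never sampled exactly.

The simple slice sampler alternates between choosing a height below the density and drawing a point from the region where the density exceeds that height. The second step is seldom feasible in high dimension. It is usually replaced by a reversible Markov step, such as a single-component update or one of Neal's procedures [21]. Convergence of these *hybrid* samplers is studied in [13, 24].

Mira, Møller and Roberts [18, Theorem 1] found a monotone stochastic recursive sequence (SRS) for the simple slice sampler. With coupling from the past [25], it gives exact samples when the density is bounded and the reference measure is finite. Related samplers appear in [5, 22]. The construction relies on exact draws from the slices. Its extension to general single-component and product slice samplers is left open in [18, Section 6].

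General methods of perfect simulation ask for more than a spectral gap. Regenerative methods go back to [1]. The version in [6] covers geometrically ergodic chains, but its expected running time is infinite, as explained in [15]. Lee, Doucet and Łatuszyński [15] obtain finite expected time from an atom that is reached with probability bounded below from every state, which forces uniform ergodicity. Perfect simulated tempering [19] and Kendall's theorem [11] use dominating processes. The reduction in [7] concerns finite spaces and evaluates probabilities by brute force.

Our main result, Theorem 2, keeps the assumptions of [18] on the target and replaces the exact horizontal update by any reversible kernel with spectral gap at least a known $\gamma$. Exact updates are the case $\gamma=1$. For targets without plateaus the expected cost is $O(\gamma^{-1}(1+\log R)^2)$. We do not construct an SRS. Instead we let an excursion of the chain split in two from time to time, and return one of the splitting points.

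Section 2 fixes the setting, and Section 3 proves the branching identity. Section 4 constructs the sampler. Section 5 gives lower bounds. Single-component samplers, product samplers and unbounded targets are treated in Section 6, and Section 7 discusses limitations.

## 2 Hybrid Slice Samplers

Let $\mu$ be a probability measure on $\mathcal X$, and let $0<\pi\le M$ with $M$ known. The target is $\nu=\pi\mu/Z$, where $Z=\int\pi\,d\mu$. Rejection sampling from $\mu$ uses $R=M/Z$ draws on average. For $u\ge0$ put

$$A(u)=\{x:\pi(x)>u\},\qquad Q(u)=\mu(A(u)),\qquad \mu_u=\mu(\,\cdot\mid A(u)).$$

Then $\int_0^\infty Q(u)\,du=Z$ and $uQ(u)\le Z$. We say that $\pi$ has *no plateaus* if $\mu(\pi=u)=0$ for all $u\le M/2$. In that case $Q$ is continuous on $[0,M/2]$.

A kernel $P$ that is reversible with respect to a probability measure has *gap at least* $\gamma$ if $\langle f,(I-P)f\rangle\ge\gamma\operatorname{Var}f$ for all $f\in L^2$. Our assumption on the horizontal updates is the following.

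**(H)** We can draw from $\mu$. For each $0<u\le M/2$ with $Q(u)>0$ we can simulate a $\mu_u$-reversible kernel $H_u$ on $A(u)$, jointly measurable in $u$ and the starting point. Each $H_u$ has gap at least $\gamma$, for a known $\gamma\in(0,1]$.

A *call* is one draw from $\mu$ or one step of some $H_u$, together with the value of $\pi$ at the new point. Cost is measured in calls.

A *move* at height $u>0$ is a step of $\bar H_u=((I+H_u)/2)^{\lceil2/\gamma\rceil}$. A move at height $0$ is a fresh draw from $\mu$. A move costs at most $3/\gamma$ calls, and it has norm at most $1/2$ on the functions of mean zero in $L^2(\mu_u)$. Consequently, if $\bar p$ is the fraction of $r$ successive moves that end in a set of $\mu_u$-measure $p$, starting from $\mu_u$, then

$$E\bar p=p,\qquad \operatorname{Var}\bar p\le 3p(1-p)/r. \tag{1}$$

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

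## 3 Perfect Simulation by Branching

Let $P$ be a Markov kernel on a space $\mathcal Y$, reversible with respect to a finite measure $\Pi$. Write $\mathcal E(f)=\langle f,(I-P)f\rangle$, with the inner product of $L^2(\Pi)$. Let $S$ be a set of positive measure such that we can draw from $\Pi(\,\cdot\mid S)$, and let $B=\mathcal Y\setminus S$. Suppose also that, for some function $s:\mathcal Y\to[0,1]$, we can flip independent coins with heads probability $s(y)$. The value $s(y)$ need not be known.

Kac's formula expresses $\Pi$ through the occupation measure of an excursion from $S$. To sample from it directly, one would have to select every point of every excursion with the same probability. This is impossible when excursions can be arbitrarily long. A binary tree, however, has more leaves than forks, and this removes the obstacle.

A *branch* from $y$ is grown recursively. Draw $y'\sim P(y,\cdot)$ and create a vertex with state $y'$.

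- If $y'\in S$, the vertex is a *leaf*, and growth stops there.
- If $y'\in B$, the vertex is *inner*, and we flip an $s(y')$-coin. On heads the vertex is a *fork*, and two independent branches are grown from $y'$. On tails one branch is grown from $y'$.

A finite branch with $n$ forks has $n+1$ leaves.

**Branching trial.** Draw $Y\sim\Pi(\,\cdot\mid S)$.

1. With probability $1/4$, flip an $s(Y)$-coin. Return $Y$ on heads and nothing on tails.
2. With the remaining probability $3/4$, grow a branch from $Y$. If it has $n$ forks, return the state of each fork with probability $1/(n+2)$, and nothing with probability $2/(n+2)$.

**Theorem 1.** *Suppose there is a function $V:B\to(0,1]$, bounded away from zero, such that $V\ge s$ on $B$ and*

$$2\int_B Vf^2\,d\Pi\le\mathcal E(f)\quad\text{for all } f\in L^2(\Pi)\text{ vanishing on }S. \tag{2}$$

*Then the branch from $Y$ is almost surely finite, and the states $y_v$ of its inner vertices satisfy*

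$$E\sum_{v\text{ inner}}V(y_v)\le\frac{2}{\Pi(S)}\int_BV\,d\Pi. \tag{3}$$

*The trial returns a point in $dy$ with probability*

$$\frac{s(y)\,\Pi(dy)}{4\,\Pi(S)}. \tag{4}$$

*Proof.* Let $K=1_BP1_B$, acting on $L^2(B,\Pi)$. It is self-adjoint and preserves non-negativity. By (2),

$$|\langle f,Kf\rangle|\le\langle|f|,K|f|\rangle\le(1-2\inf V)\|f\|^2.$$

Hence $G=(I-K)^{-1}=\sum_{j\ge0}K^j$ is bounded and preserves non-negativity. Condition (2) says that $I-K\ge2V$ as quadratic forms, so $\|V^{1/2}GV^{1/2}\|\le1/2$. The series $F=\sum_{j\ge1}(GV)^j1$ therefore converges in $L^2$, and

$$F\ge0,\qquad (I-K)F=V(1+F),\qquad\int_BVF\,d\Pi\le\int_BV\,d\Pi.$$

In particular $F\ge KF$. Since $V\ge s$, it follows that $F\ge V+(1+s)KF$.

Let $\Phi(y)$ be the expected sum of $V$ over an inner vertex with state $y$ and all its inner descendants. It is the increasing limit of the iterates of $\Phi\mapsto V+(1+s)K\Phi$ started from zero. Thus $\Phi\le F$ almost everywhere. As $V$ is bounded away from zero, the branch from $y$ is almost surely finite for $\Pi$-almost every $y$. On $B$ we have $P1_S=(I-K)1$. By reversibility, the left side of (3) is therefore at most

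$$\frac{\langle (I-K)1,F\rangle}{\Pi(S)}=\frac1{\Pi(S)}\int_BV(1+F)\,d\Pi.$$

This proves (3).

For $0\le z\le1$ let $\eta_z(y)=E z^{\ell}$, where $\ell$ is the number of leaves of a branch from $y$. Almost everywhere, $\eta_0=0$ and $\eta_1=1$. Define

$$c_z=1_B(1-s+2s\eta_z),\qquad T_z=\sum_{j\ge0}(Pc_z)^jP,$$

where $c_z$ acts by multiplication. Every term of $T_z$ is self-adjoint.

Mark a vertex of a branch, and give each unmarked leaf the weight $z$. An inner vertex that precedes the marked one contributes $1-s$ if it is not a fork. If it is a fork, the path can continue in two ways, and the other branch contributes $\eta_z$. Each such vertex therefore contributes $c_z$ in total. Summing over marked leaves gives, for $z<1$,

$$\partial_z\eta_z=E[\ell z^{\ell-1}]=T_z1_S.$$

Summing over marked forks gives, for the branch from $Y$ and any $\varphi\ge0$,

$$E\Big[z^{n+1}\sum_{v\text{ fork}}\varphi(y_v)\Big]
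=\frac{\langle1_S,T_z(1_B\,s\,\eta_z^2\,\varphi)\rangle}{\Pi(S)}
=\frac1{\Pi(S)}\int_Bs\,\varphi\,\eta_z^2\,\partial_z\eta_z\,d\Pi.$$

All terms are non-negative, so we may integrate over $z\in(0,1)$ and obtain

$$E\Big[\frac1{n+2}\sum_{v\text{ fork}}\varphi(y_v)\Big]=\frac1{3\,\Pi(S)}\int_Bs\,\varphi\,d\Pi.$$

Multiplying by $3/4$ gives (4) on $B$. Step 1 of the trial gives (4) on $S$. □

A branch is a Markov chain indexed by a tree, as in [3]. The exchange of roles between root and fork is in the spirit of Häggström's mass transport on trees [9].

## 4 An Explicit Perfect Hybrid Slice Sampler

We shall apply Theorem 1 to a hybrid slice sampler on a finite ladder of heights, with $S$ the bottom rung. The rungs are weighted to have roughly equal mass, as in [4, 23]. They are placed at sample quantiles, as in subset simulation [2].

The weights must be estimated, and a poor estimate could violate (2). We therefore let the splitting coin include a test of the weights. The worse the weights are, the less often the chain splits, so that (2) holds whatever the estimate.

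Fix an integer $m\ge4$ and put $r=10^4m$. For a ladder $0=u_0\le u_1\le\dots\le u_m\le M/2$, write $A_k$, $Q_k$, $\mu_k$ and $\bar H_k$ for the objects at height $u_k$. Put $p_k=Q_{k+1}/Q_k$.

### 4.1 Climbing the ladder

**Climb to rung $k$.** Start on rung $0$ with a draw from $\mu$. While on a rung $i<k$, make a move at height $u_i$, and pass to rung $i+1$ if the new point lies in $A_{i+1}$. The climb fails if rung $k$ is not reached within $100m$ moves. Otherwise make $100m$ further moves at height $u_k$ and return the last point.

**Lemma 1.** *Let $\alpha_k$ be the probability that the climb succeeds. If $Q_k=0$, then $\alpha_k=0$. Otherwise the sub-probability law of the returned point is within $e^{-60m}$ of $\alpha_k\mu_k$ in $L^1$. If $p_i\ge1/4$ for all $i<k$, then $\alpha_k\ge1-e^{-4m}$.*

*Proof.* On densities with respect to $\mu$, a move that passes upwards acts as $1_{A_{i+1}}\bar H_i$. A move that stays acts as $1_{A_i\setminus A_{i+1}}\bar H_i$. Both are contractions in $L^\infty$ and in $L^2$.

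There are at most $\sum_{j\le m}\binom{100m}{j}\le e^{6m}$ patterns of passes and stays. So the law on arrival at rung $k$ is at most $e^{6m}\mu|_{A_k}$. This gives the first claim. It also shows that the density on arrival, with respect to $\mu_k$, is at most $e^{6m}$. The final moves bring this density within $e^{6m}2^{-100m}\le e^{-60m}$ of its mean in $L^2(\mu_k)$.

Suppose $p_i\ge1/4$, and let $f$ be supported on $A_i\setminus A_{i+1}$. In $L^2(\mu_i)$ we have $\mu_i(f)^2\le\frac34\|f\|^2$, so

$$\|\bar H_if\|^2\le\tfrac14\|f\|^2+\tfrac34\mu_i(f)^2\le\tfrac{13}{16}\|f\|^2.$$

Taking adjoints, a stay has norm at most $(13/16)^{1/2}$. A failed climb has at least $99m$ stays. Its probability is therefore at most $e^{6m}(13/16)^{99m/2}\le e^{-4m}$. □

**Building the ladder.** Given $u_0,\dots,u_k$, make a fresh climb to rung $k$, followed by $r$ moves at height $u_k$. Let $u_{k+1}$ be the smaller of $M/2$ and the median of the $r$ values of $\pi$. The construction fails if a climb fails.

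Call the ladder *good* if, for every $k<m$, we have $p_k\ge1/4$ and either $p_k\le3/4$ or $u_{k+1}=M/2$.

**Lemma 2.** *If $\pi$ has no plateaus, a good ladder is built with probability at least $0.99$.*

*Proof.* Suppose the conditions hold below rung $k$. By Lemma 1, the next climb may be replaced by an exact draw from $\mu_k$, at a cost of $2e^{-4m}$ in probability.

Choose $a\in[u_k,M/2]$ with $Q(a)=\frac34Q_k$. If there is no such point, take $a=M/2$; continuity then gives $Q(a)>\frac34Q_k$. By (1) and Chebyshev's inequality, the median exceeds $a$ except with probability $12/r$. In that case $p_k\le3/4$ or $u_{k+1}=M/2$.

If some $b\in[u_k,M/2]$ has $Q(b)=\frac14Q_k$, the median is at most $b$ except with probability $12/r$, and then $p_k\ge1/4$. If there is no such $b$, then $p_k\ge1/4$ automatically.

The total failure probability is at most $m(24/r+2e^{-4m})<0.01$. □

### 4.2 Estimating and testing the weights

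**Survey.** Make independent climbs to rungs $0,\dots,m$. The survey fails if any of them fails. For each $k<m$, continue from the returned point with $r$ moves at height $u_k$, and let $\bar p_k$ be the fraction that end in $A_{k+1}$. Report

$$\hat p_k=\max(\bar p_k,1/8),\qquad \hat q_k=\prod_{i<k}\hat p_i.$$

By Lemma 1, a survey can succeed with positive probability only if $Q_m>0$. Call a survey *accurate* if it succeeds and $\hat q_k/Q_k\in[1/2,3/2]$ for all $k$.

Fix the ladder and the result of one successful survey, and put

$$\Pi_k=Q_k/\hat q_k,\qquad D=\max_{j\le k}\Pi_k/\Pi_j.$$

Then $\Pi_0=1$, $\Pi_k\le D$ and $1\le D\le8^m$. The algorithm does not know $D$.

**Test.** Make a fresh survey, with results $\hat p'_k$ and $\hat q'_k$. The test passes if this survey succeeds and $\hat q'_k/\hat q_k\in[1/3,3]$ for all $k$.

Let $\vartheta$ be the probability that the test passes. Building the ladder, a survey and a test each take $O(m^2)$ moves.

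**Lemma 3.** *(a) We always have $\vartheta\le11/D$.*

*(b) On a good ladder a survey is accurate with probability at least $0.99$. If the fixed survey is accurate as well, then $\vartheta\ge0.99$.*

*Proof.* First suppose that all climbs are replaced by exact draws. The estimates on different rungs are then independent and satisfy (1).

(a) For $p\ge1/8$ and $x\in[0,1]$,

$$\frac p{\max(x,1/8)}\le1-\frac{x-p}p+\frac{8(x-p)^2}p.$$

For $x\ge1/8$ this follows from the identity $p/x=1-(x-p)/p+(x-p)^2/(px)$. For $x<1/8$ the right side minus the left is $(1-8x)(2-x/p)\ge0$. Thus $E[p_i/\hat p'_i]\le1+24/r$. The same bound is trivial when $p_i<1/8$.

Take $j\le k$ attaining $D$. If the test passes, then $\prod_{j\le i<k}p_i/\hat p'_i\ge D/9$. By Markov's inequality this has probability at most $9(1+24/r)^m/D\le10/D$. By Lemma 1, using the actual climbs increases the probability by at most $(m+1)e^{-60m}\le8^{-m}\le1/D$.

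(b) Now $\operatorname{Var}(\bar p_i/p_i)\le9/r$. So some $\bar p_i$ falls below $1/8$ with probability at most $36m/r$. The products $\prod_{i<k}\bar p_i/p_i$ form a martingale of mean one. By Kolmogorov's inequality it leaves $[1/2,3/2]$ with probability at most $4(e^{9m/r}-1)$. Using the actual climbs adds at most $2(m+1)e^{-4m}$, and the total is below $0.01$. The last claim holds because two accurate surveys agree within a factor $3$. □

### 4.3 The weighted slice sampler

Put

$$\mathcal Y=\{(k,x):0\le k\le m,\ x\in A_k\},\qquad\Pi(k,dx)=\mu(dx)/\hat q_k,\qquad S=\{0\}\times\mathcal X.$$

Rung $k$ has mass $\Pi_k$, and a draw from $\Pi(\,\cdot\mid S)$ is a draw from $\mu$. From $(k,x)$ the kernel $P$ acts as follows.

- Horizontal update: with probability $1/2$, make a move at height $u_k$.
- Upward update: with probability $1/4$, go to $(k+1,x)$, provided $k<m$ and $x\in A_{k+1}$.
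- Downward update: with probability $\hat p_{k-1}/4$, go to $(k-1,x)$, provided $k\ge1$.

In all other cases the state is unchanged. Since $\hat q_k=\hat p_{k-1}\hat q_{k-1}$, the kernel is $\Pi$-reversible. The next estimate is a decomposition argument of a familiar kind, see [17].

**Lemma 4.** *Let $f\in L^2(\Pi)$ vanish on $S$, and write $f_k=f(k,\cdot)$. Then for every $k$,*

$$\Pi_k\,\mu_k(f_k^2)\le68\,mD\,\mathcal E(f).$$

*Proof.* Put $a_k=\mu_k(f_k)$, $v_k=\operatorname{Var}_{\mu_k}f_k$ and $d_k=\mu_k((f_k-f_{k-1})^2)$. A move has gap at least $1/2$, and $\hat p_{k-1}\ge1/8$. Therefore

$$\mathcal E(f)\ge\frac14\sum_k\Pi_kv_k+\frac1{32}\sum_{k\ge1}\Pi_kd_k.$$

As $\mu_k\le\mu_{k-1}/p_{k-1}$, we have $(a_k-a_{k-1})^2\le2d_k+2v_{k-1}/p_{k-1}$. Moreover $\Pi_k/p_{k-1}=\Pi_{k-1}/\hat p_{k-1}\le8\Pi_{k-1}$. Hence

$$\sum_{k\ge1}\Pi_k(a_k-a_{k-1})^2\le64\,\mathcal E(f).$$

Since $a_0=0$, the Cauchy–Schwarz inequality gives

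$$\Pi_ka_k^2\le mD\sum_{j=1}^k\Pi_j(a_j-a_{j-1})^2\le64\,mD\,\mathcal E(f).$$

Finally add $\Pi_kv_k\le4\,\mathcal E(f)$. □

The splitting probabilities are chosen to steer the output towards $\nu$. With $u_{m+1}=M$, put

$$\Delta_k=u_{k+1}-u_k,\qquad\hat Z=\sum_{k=0}^m\Delta_k\hat q_k,\qquad w_k=\frac{\Delta_k\hat q_k}{\hat Z},\qquad s(k,x)=\frac{\vartheta\,w_k}{3000\,m}.$$

To flip an $s(k,x)$-coin, first flip a coin of the known probability $w_k/(3000m)$. Only on heads run a fresh test, and report heads if it passes.

Finally let $\bar\pi(x)=\sum_{k:\,x\in A_k}\Delta_k$. This is $\pi(x)$ rounded up to one of $u_1,\dots,u_{m+1}$, so $\bar\pi\ge\pi$.

**Perfect hybrid slice sampler.** For $m=4,8,16,\dots$ perform the following round with fresh randomness. Stop at the first output.

1. Make $m^2$ rejection trials: draw $x\sim\mu$ and output it with probability $\pi(x)/M$.
2. Build a ladder and make a survey. End the round if either fails.
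3. Run one test. End the round unless it passes.
4. Make $10^6m$ independent branching trials for $(P,\Pi,S,s)$. Whenever one returns $(k,x)$, output $x$ with probability $\pi(x)/\bar\pi(x)$.

**Theorem 2.** *Let $\mu$ be a probability measure, let $0<\pi\le M$, and assume* (H). *Then the algorithm stops after a number $N$ of calls with $EN<\infty$, and its output has law exactly $\nu$. If $\pi$ has no plateaus, then*

$$EN\le\frac{C\,(1+\log R)^2}{\gamma}.$$

*The algorithm needs no knowledge of $Z$, $R$ or $Q$.*

*Proof.* Condition on the ladder and on the survey in step 2, whatever their quality. For $k\ge1$ set

$$V(k,x)=V_k=\frac{w_k+1/m}{272\,mD}.$$

Then $\sum_{k\ge1}V_k\le1/(136\,mD)$, so Lemma 4 gives (2). Lemma 3(a) gives $s\le V$. Thus Theorem 1 applies.

*Exactness.* By (4), a trial in step 4 produces an output in $dx$ with probability

$$\sum_{k:\,x\in A_k}\frac{s(k,x)}{4\hat q_k}\cdot\frac{\pi(x)}{\bar\pi(x)}\,\mu(dx)=\frac{\vartheta Z}{12000\,m\hat Z}\,\nu(dx). \tag{5}$$

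A trial in step 1 does so with probability $\nu(dx)/R$. So, given everything that precedes it, each trial has an output measure proportional to $\nu$. Summing over trials, the same holds for the whole algorithm. Its output has law $\nu$ once we know that it stops.

*Cost of a round.* Steps 1–3 take $O(m^2)$ moves. An inner vertex on rung $k$ needs one $s$-coin and at most two steps of $P$. Its expected cost is therefore $O(1+mw_k)=O(m^2DV_k)$ moves. By (3) and $\Pi_k\le D$, the expected cost of a branching trial, including its root, is

$$O\Big(m+m^2D\sum_{k\ge1}V_k\Pi_k\Big)=O(mD).$$

Step 4 is reached with conditional probability at most $\vartheta\le11/D$. So the whole round takes $O(m^2)$ moves on average.

*Success of a round.* Step 1 alone succeeds with probability at least $7/8$ once $m^2\ge3R$.

Now suppose that $\pi$ has no plateaus and $m\ge4\log R$. By Lemmas 2 and 3, with probability at least $0.97$ the ladder is good, the survey is accurate and the test passes. On a good ladder,

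$$\sum_{k<m}\Delta_kQ_k\le4\sum_{k<m}\Delta_kQ_{k+1}\le4Z,$$

$$\Delta_mQ_m\le M\max\{Q(M/2),(3/4)^m\}\le2Z.$$

Accuracy then gives $\hat Z\le9Z$ and $\vartheta\ge0.99$. By (5), each trial in step 4 succeeds with probability at least $9\cdot10^{-6}/m$. They all fail with probability at most $e^{-9}$. So the round again succeeds with probability at least $7/8$.

In either case, let $m_0$ be the first value of $m$ beyond the relevant threshold. The expected total number of moves is at most

$$Cm_0^2\sum_{j\ge0}4^j8^{-j}=2Cm_0^2.$$

Each move costs at most $3/\gamma$ calls, which proves both bounds on $EN$. □

## 5 Lower Bounds

Call an algorithm *black-box* if it learns about its input only through $M$, any stated bounds, and its calls. It may read the height of a point it has received, use the point as the start of a later call, or output it. The algorithm of Section 4 is of this kind.

The first part below uses a standard two-point argument. Related bounds for estimating partition functions appear in [8, 12].

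**Theorem 3.** *(a) Let $L\ge3$ and $e^{-L/2}\le\gamma\le1$. Suppose a black-box algorithm is exact for all inputs that satisfy* (H) *with this $\gamma$, have no plateaus and have $R\le e^L$. Then $EN\ge L^2/(80\gamma)$ on one of these inputs.*

*(b) Suppose a black-box algorithm is given no bound on the gaps, and is exact for every input whose gaps have a positive infimum. Then $EN\ge R$ on every such input.*

*Proof.* (a) Take $\mathcal X=(0,\infty)$, $M=e^L$ and

$$\pi(x)=\begin{cases}2-e^{-x},&x\le L,\\ \tfrac12e^L(2-e^{-x}),&x>L.\end{cases}$$

Let $\mu$ be the standard exponential law. Let $\mu'$ have hazard rate $1$ up to $L/2$, and hazard rate $\theta=1+6/L$ afterwards. For each of the two measures, let $H_u$ make an exact draw from the slice with probability $\gamma$ and otherwise stay put. Since $\pi$ is strictly increasing and at least $1$, both inputs are admissible.

Under $\pi\mu$, the set $(0,L]$ has mass at most $3/2$, and $(L,\infty)$ has mass $1-e^{-L}/4$. The two targets therefore satisfy

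$$\nu((L,\infty))\ge0.39,\qquad\nu'((L,\infty))\le e^L\mu'((L,\infty))=e^{-3}<0.05.$$

By Pinsker's inequality, $\mathrm{KL}(\nu\|\nu')\ge0.23$.

The slices are half-lines. So the divergence between exact draws from a slice under the two inputs is at most $\theta-1-\log\theta\le18/L^2$. For a draw from the reference measure this bound is multiplied by $e^{-L/2}\le\gamma$. For a step of $H_u$ it is multiplied by $\gamma$, by convexity.

By the chain rule, the records of the first $n$ calls have divergence at most $18\gamma L^{-2}E\min(N,n)$, with the expectation taken under the first input. Let $n\to\infty$ and apply the data processing inequality to the output. This gives $0.23\le18\gamma L^{-2}EN$.

(b) Adjoin a point $*$ of height $M$, and put $\mu'=(1-\varepsilon)\mu+\varepsilon\delta_*$. Extend $H_u$ so that it fixes $*$, and put $H'_u=(1-\varepsilon)H_u+\varepsilon\mu'_u$. These kernels are reversible and have gap at least $\varepsilon$.

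Couple the runs on the two inputs so that each call produces a first discrepancy with probability at most $\varepsilon$. The second run can output $*$ only after a discrepancy. Hence

$$\frac{\varepsilon M}{(1-\varepsilon)Z+\varepsilon M}\le\varepsilon\,EN,$$

where $N$ refers to the original input. Divide by $\varepsilon$ and let $\varepsilon\to0$. □

Some lower restriction on $\gamma$ is needed in (a), because rejection sampling costs $R$ whatever the gap.

## 6 Examples and extensions

**Example 1.** Let $\mu$ be uniform on a box in $\mathbf R^d$ of diameter $\delta$. Suppose $\pi$ has convex slices and no plateaus, and $A(M/2)$ contains a ball of known radius $\rho$. We do not assume that $\pi$ is log-concave.

On a convex body of diameter at most $\delta$ that contains such a ball, hit-and-run has conductance at least $c\rho/(d\delta)$ for an absolute $c>0$ [16]. By Cheeger's inequality [14], its gap is at least a constant times $(\rho/(d\delta))^2$. Also $R\le2(\delta/\rho)^d$. Theorem 2 therefore gives an exact sample in

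$$O\big(d^4(\delta/\rho)^2\log^2(\delta/\rho)\big)$$

expected calls, although the volumes of the slices are unknown.

### 6.1 Single-component and product slice samplers

The random-scan single-component slice sampler updates one coordinate from its conditional law under $\mu_u$. This update is $\mu_u$-reversible. Theorem 2 thus gives a perfect version whenever its gaps on the slices have a known positive lower bound.

The product slice sampler for $\pi=\prod_i\pi_i$ uses one height for each factor. It is stated in [18, Section 6.1] to be stochastically monotone for the order in which $x\prec x'$ when $\pi_i(x)\le\pi_i(x')$ for all $i$. This is not true in general.

**Example 2.** Let $\mu$ be uniform on $\{a,b,c\}$, and let $(\pi_1,\pi_2)$ take the values $(1,1)$, $(2,1)$ and $(1,2)$ at these points. Then $a\prec b$, and $\{c\}$ is an increasing set. The sampler reaches $c$ with probability $1/3$ from $a$, but with probability $1/6$ from $b$. So no SRS is monotone for this order.

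Branching needs no order, and it applies to the product slice samplers for the factors $\pi_i^\beta$, $0<\beta\le1$. In fact any reversible kernels will do. The passage from powers to nested sets in the proof is the one used in [10].

**Corollary 1.** *Let $0<\pi\le M$, and suppose we can draw from the probability measure $\mu$. Suppose we can simulate a measurable family of kernels $P_\beta$, $0<\beta\le1$, where $P_\beta$ is reversible for the law proportional to $\pi^\beta\mu$ and has gap at least a known $\gamma\in(0,1]$. Then $\nu$ can be sampled exactly with $O(\gamma^{-1}(1+\log R)^2)$ expected draws and steps. No assumption on plateaus is needed.*

*Proof.* We first note a variant of Theorem 2. Suppose $Q$ is continuous on $[0,u_*]$, $Q(u_*)>0$, and the kernels in (H) are available up to height $u_*$. Then $\mu_{u_*}$ can be sampled exactly at expected cost $O(\gamma^{-1}(1-\log Q(u_*))^2)$.

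To see this, cap the ladder at $u_*$ instead of $M/2$. Take $\Delta_m=1$ and all other $\Delta_k=0$. In steps 1 and 4, output $x$ exactly when $x\in A(u_*)$. Then (5) holds with $Z$ and $\nu$ replaced by $Q(u_*)$ and $\mu_{u_*}$. Once $(3/4)^m\le Q(u_*)$, a good ladder has $Q_m=Q(u_*)$, and an accurate survey gives $\hat Z\le\frac32Q(u_*)$. The rest of the proof is unchanged.

Now scale $\pi$ so that $M=1$. Give $\mathcal X\times(0,1)$ the product of $\mu$ and Lebesgue measure. Use the height function $\min\{2,\log v/\log\pi(x)\}$, read as $2$ when $\pi(x)=1$. Its slice at height $\beta\le1$ is $\{(x,v):v<\pi(x)^\beta\}$. This slice has mass $\int\pi^\beta d\mu$, which is continuous in $\beta$ and equals $1/R$ at $\beta=1$.

On this slice, update $x$ by $P_\beta$ and then redraw $v$ uniformly on $(0,\pi(x)^\beta)$. This kernel is reversible and has gap at least $\gamma$. Apply the variant with $u_*=1$ and discard $v$. □

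### 6.2 Unbounded densities and infinite reference measures

When there is no maximal or minimal state, the method of [18, Section 5] needs stationary bounding processes. Theorem 1 offers a substitute. It is enough to sample the target on one set of substantial mass, such as a region where rejection sampling is easy.

**Corollary 2.** *Let $\nu$ be any probability measure, and suppose we can simulate a $\nu$-reversible kernel $P$ with gap at least a known $\gamma\in(0,1]$. Suppose we can draw from $\nu(\,\cdot\mid S)$ for a given set $S$ with $\nu(S)\ge p$, where $p>0$ is known. Then $\nu$ can be sampled exactly using on average at most $8/(\gamma p)$ such draws and $24/(\gamma p)$ steps of $P$.*

*Proof.* If $f$ vanishes on $S$, then $\nu(f)^2\le(1-p)\nu(f^2)$. Hence $\mathcal E(f)\ge\gamma p\,\nu(f^2)$, and Theorem 1 applies with $\Pi=\nu$ and $s=V=\gamma p/2$.

Repeat the trial until it returns a point. By (4), this point has law $\nu$, and the mean number of trials is $8\nu(S)/(\gamma p)$. By (3), a branch has on average at most $2\nu(B)/\nu(S)$ inner vertices. A trial therefore takes on average at most $\frac34(1+4\nu(B)/\nu(S))\le3/\nu(S)$ steps. Wald's identity completes the proof. □

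Explicit gap bounds for the simple slice sampler, including targets with unbounded support, are given in [20].

## 7 Conclusion and discussion

Exact horizontal updates and monotonicity are both dispensable in perfect slice sampling. Reversibility and a known bound on the spectral gaps suffice. For targets without plateaus, Theorems 2 and 3 determine the worst-case black-box cost up to a constant factor when $\gamma\ge R^{-1/2}$.

The method has limitations. Exactness depends on the stated gap bound being true, and Theorem 3(b) shows that a black-box method needs some such information to improve on rejection. The constants in Section 4 were chosen to keep the proofs short and are far too large for direct use, although those in Corollary 2 are moderate. Finally, the proof of Theorem 1 uses reversibility in an essential way, so systematic scans must first be symmetrised.
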